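\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\Aff}{\mathrm{Aff}}

\title{A short proof of Kolmogorov $n$-width estimates for perturbed affine maps and for bilinear systems with a bounded control operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of the three theorems of Zuyev, Feng, and Benner on Kolmogorov widths of nonlinear images and reachable sets.
Their two estimates for perturbations of a continuous affine map follow from one application of the triangle inequality.
The third theorem concerns the system $\dot x=(A+uB)x$, where $A$ generates a $C_0$-semigroup, $B$ is bounded, and the scalar controls lie in a sufficiently small ball of $L^2(0,T)$.
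We obtain it, with the original smallness condition and constants, by substituting Duhamel's formula into itself once.
Neither a series expansion nor Gronwall's lemma is needed.
A short supplement extends the estimate to all bounded sets of controls and reduces its remainder term.
\end{abstract}

\noindent\textbf{Novelty statement.} The tools used here are classical. They are arranged to give:
\begin{itemize}
\item one proof, without auxiliary lemmas, of both operator estimates in~\cite{ZFB};
\item a proof of the reachable set estimate in~\cite{ZFB} that bounds only one integral;
\item a sharper form of that estimate for arbitrary bounded subsets of $L^2(0,T)$, still with $B$ bounded.
\end{itemize}

\section{Introduction}

The Kolmogorov $n$-width~\cite{K1936} of a set is the best worst-case accuracy with which a subspace of dimension $n$ can approximate it.
It therefore limits what linear model reduction can achieve for a dynamical system (see, e.g.,~\cite{UG2019,HPU2026}).
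Zuyev, Feng, and Benner~\cite{ZFB} estimated the width of the image of a set under a nonlinear perturbation of an affine map (their Theorems~3.2 and~3.3).
They then bounded the width of the reachable set of a bilinear system, with a bounded control operator and small controls, in terms of the width of the set of controls (their Theorem~4.1).
Their argument uses lemmas on neighborhoods of affine subspaces, followed by term-by-term estimates of a Volterra series.
We prove all three theorems at full strength without these two ingredients.

Section~\ref{sec_notation} recalls the definitions.
Section~\ref{sec_nonlinear} proves the two operator estimates together.
Section~\ref{sec_bilinear} proves the reachable set estimate and then, separately, removes its smallness assumption.
Thus the proofs of Theorems~\ref{thm_map} and~\ref{thm_main} below are all that is needed to recover the three theorems of~\cite{ZFB}.
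Sections~\ref{sec_beam} and~\ref{sec_schrodinger} return to the two examples of that paper.

\section{Notations}\label{sec_notation}

Let $X$ be a real or complex normed space.
For an integer $n\ge0$, let $\mathcal L_n(X)$ and $\Aff_n(X)$ be the families of linear and of affine subspaces of $X$ of dimension at most $n$.
As in~\cite{ZFB}, the linear and affine widths of a nonempty set $K\subset X$ are
\[
D_n(K)_X=\inf_{W\in\mathcal L_n(X)}\,\sup_{x\in K}\,\inf_{\xi\in W}\|x-\xi\|_X,\qquad
d_n(K)_X=\inf_{W\in\Aff_n(X)}\,\sup_{x\in K}\,\inf_{\xi\in W}\|x-\xi\|_X .
\]
These quantities may be infinite, and we put $0\cdot\infty=0$.
Since $\{0\}\in\mathcal L_n(X)\subset\Aff_n(X)$,
\begin{equation}\label{trivial}
d_n(K)_X\le D_n(K)_X\le\sup_{x\in K}\|x\|_X .
\end{equation}

\section{The $n$-width under perturbed affine operators}\label{sec_nonlinear}

Let $X$ and $Y$ be normed spaces over the same field, and let $K\subset X$ be nonempty.
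Consider a map
\begin{equation}\label{pi}
\pi(x)=\ell_0+\pi_0(x)+F(x),\qquad x\in K,
\end{equation}
where $\ell_0\in Y$, the operator $\pi_0:X\to Y$ is linear and bounded, and $F:K\to Y$ is arbitrary.

It is well known that a bounded linear operator increases widths at most by the factor of its norm.
Cohen and DeVore~\cite{CD2016} start from this fact in their study of holomorphic maps.
The next proof combines it with the usual argument for the additivity of Kolmogorov numbers (cf.~\cite{P1974,P1985}).

\begin{theorem}\label{thm_map}
For every map of the form~\eqref{pi} and all integers $n,m\ge0$,
\begin{equation}\label{est_map}
d_{n+m}(\pi(K))_Y\le\|\pi_0\|\,d_n(K)_X+d_m(F(K))_Y .
\end{equation}
In particular,
\begin{align}
d_{n}(\pi(K))_Y&\le\|\pi_0\|\,d_n(K)_X+\sup_{x\in K}\|F(x)\|_Y,\label{est_sup}\\
d_{n+m}(\pi(K))_Y&\le\|\pi_0\|\,d_n(K)_X+D_m(F(K))_Y.\label{est_D}
\end{align}
\end{theorem}

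\begin{proof}
Let $W\in\Aff_n(X)$ and $V\in\Aff_m(Y)$. Then $\ell_0+\pi_0(W)+V\in\Aff_{n+m}(Y)$, and
\[
\|\pi(x)-(\ell_0+\pi_0(\xi)+\eta)\|_Y\le\|\pi_0\|\,\|x-\xi\|_X+\|F(x)-\eta\|_Y
\]
for all $x\in K$, $\xi\in W$, $\eta\in V$.
Take the infimum over $\xi$ and $\eta$, then the supremum over $x$, and then the infimum over $W$ and $V$.
This gives~\eqref{est_map}.
The other two estimates follow from~\eqref{trivial} applied to $F(K)$, with $m=0$ in the case of~\eqref{est_sup}.
\end{proof}

\begin{remark}
Estimates~\eqref{est_sup} and~\eqref{est_D} are Theorems~3.2 and~3.3 of~\cite{ZFB}, respectively.
The boundedness of $K$, assumed there for~\eqref{est_sup}, is not needed.
\end{remark}

\section{Reachable sets of bilinear systems}\label{sec_bilinear}

Let $H$ be a Banach space, let $B$ be a bounded linear operator on $H$, and let $A$ generate a $C_0$-semigroup on $H$ with
\[
\|e^{tA}\|\le Me^{\omega t}\quad\text{for } t\ge0,\qquad M\ge1,\quad \omega\in\mathbb R .
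\]
For $T>0$ and a real-valued control $u\in L^2(0,T)$, consider the system
\begin{equation}\label{system}
\dot x(t)=(A+u(t)B)x(t),\quad t\in[0,T],\qquad x(0)=x_0\in H .
\end{equation}
Solutions are understood in the mild sense.
By definition, a solution is an element $x$ of $E=C([0,T];H)$ that satisfies Duhamel's formula
\begin{equation}\label{duhamel}
x=g+P_ux,\qquad\text{where}\quad g(t)=e^{tA}x_0,\quad (P_uy)(t)=\int_0^t u(s)\,e^{(t-s)A}By(s)\,ds .
\end{equation}
The function $P_uy$ depends linearly on each of $u\in L^2(0,T)$ and $y\in E$.
It belongs to $E$ by strong continuity of the semigroup and dominated convergence.
We write $x_u$ for the solution, whose existence and uniqueness are checked within the proofs.
The reachable set for a nonempty set of controls $K\subset L^2(0,T)$ is
\[
\mathcal R_T(x_0)=\{x_u(T)\mid u\in K\}.
\]
If $H$ is complex, we regard it as a real space.
The estimates then hold for the complex widths too, since a real affine subspace of dimension $n$ lies in a complex one of complex dimension at most $n$.

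The fixed point formulation~\eqref{duhamel} is standard.
It underlies the work of Ball, Marsden, and Slemrod~\cite{BMS1982} and the perturbation theory of semigroups~\cite[Section~III.1]{EN2000}.
The same bilinear map is used in~\cite[Lemma~2.5]{ED2026} to differentiate $x_u$ with respect to $u$.
Exponentially weighted norms of the kind used below go back to Bielecki~\cite{B1956}.

For a Hilbert space $H$, the following statement is Theorem~4.1 of~\cite{ZFB}.

\begin{theorem}\label{thm_main}
Let $K\subset L^2(0,T)$ be nonempty, and let $\|u\|_{L^2(0,T)}\le r$ for all $u\in K$.
If $M\|B\|\sqrt T\,r<1$, then, for every $n\ge0$,
\begin{equation}\label{est_main}
d_n(\mathcal R_T(x_0))_H\le M^2\|B\|\,\|x_0\|\sqrt T e^{\omega T}\,d_n(K)_{L^2(0,T)}
+\frac{M^3\|B\|^2\|x_0\|\,Te^{\omega T}r^2}{1-M\|B\|\sqrt T\,r}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\beta=M\|B\|\sqrt T$ and $q=\beta r<1$.
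Equip $E$ with the complete norm $\|y\|_E=\max_{0\le t\le T}e^{-\omega t}\|y(t)\|$, so that $\|g\|_E\le M\|x_0\|$.
For all $u\in L^2(0,T)$ and $y\in E$, the semigroup bound and the Cauchy--Schwarz inequality give
\begin{equation}\label{key}
\|P_uy\|_E\le M\|B\|\int_0^T|u(s)|\,e^{-\omega s}\|y(s)\|\,ds\le\beta\,\|u\|_{L^2(0,T)}\|y\|_E .
\end{equation}
Let $u\in K$. Then $\|P_u\|\le q<1$, so~\eqref{duhamel} has a unique solution by the contraction principle.
It satisfies $\|x_u\|_E\le M\|x_0\|+q\|x_u\|_E$, that is, $\|x_u\|_E\le M\|x_0\|/(1-q)$.
Substitute~\eqref{duhamel} into itself and evaluate at $T$:
\begin{equation}\label{split}
x_u(T)=\underbrace{g(T)}_{\ell_0}+\underbrace{(P_ug)(T)}_{\pi_0(u)}+\underbrace{(P_u^2x_u)(T)}_{F(u)} .
\end{equation}
Here $\pi_0$ is defined and linear on all of $L^2(0,T)$.
Since $\|y(T)\|\le e^{\omega T}\|y\|_E$, inequality~\eqref{key} yields
\[
\|\pi_0\|\le e^{\omega T}\beta M\|x_0\|,\qquad
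\|F(u)\|\le e^{\omega T}q^2\,\frac{M\|x_0\|}{1-q}.
\]
Inserting these bounds into~\eqref{est_sup} gives~\eqref{est_main}.
\end{proof}

\begin{remark}\label{rem_series}
The Volterra series used in~\cite{ZFB} is the Neumann series $\sum_{k\ge0}P_u^kg$ of~\eqref{duhamel}, so the reachable sets in the two papers coincide.
In~\eqref{split}, all its terms of order $k\ge2$ are replaced by the single term $P_u^2x_u$.
This is why no kernels or iterated integrals have to be estimated.
The one inequality~\eqref{key} gives the existence of the solution, the bound on the linear part, and the bound on the remainder.
\end{remark}

The rest of this section is a supplement to Theorem~\ref{thm_main}.
If the weight in the norm is allowed to depend on the control, the decomposition~\eqref{split} works for every radius $r$.

\begin{theorem}\label{thm_large}
Let $K\subset L^2(0,T)$ be nonempty, and let $\|u\|_{L^2(0,T)}\le r$ for all $u\in K$, where $r\ge0$ is arbitrary.
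Put $\beta=M\|B\|\sqrt T$ and $q=\beta r$. Then, for every $n\ge0$,
\begin{equation}\label{est_large}
d_n(\mathcal R_T(x_0))_H\le Me^{\omega T}\|x_0\|\Bigl(\beta\,d_n(K)_{L^2(0,T)}+e^q-1-q\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
Fix $u\in K$ and let $\alpha(t)=M\|B\|\int_0^t|u(s)|\,ds$.
This function is absolutely continuous, and $0\le\alpha(t)\le q$.
If $f\ge0$ is continuous on $[0,q]$ and $y\in E$ satisfies $\|y(t)\|\le e^{\omega t}f(\alpha(t))$ for all $t$, then
\begin{equation}\label{majorant}
\|(P_uy)(t)\|\le e^{\omega t}\int_0^tf(\alpha(s))\,\alpha'(s)\,ds=e^{\omega t}\int_0^{\alpha(t)}f(\sigma)\,d\sigma .
\end{equation}
Consider the equivalent norm $\|y\|_u=\max_{0\le t\le T}e^{-\omega t-\alpha(t)}\|y(t)\|$ on $E$.
With $f(\sigma)=\|y\|_ue^\sigma$, inequality~\eqref{majorant} becomes
\[
e^{-\omega t}\|(P_uy)(t)\|\le(e^{\alpha(t)}-1)\|y\|_u .
\]
Hence $\|P_uy\|_u\le(1-e^{-q})\|y\|_u$, and~\eqref{duhamel} has a unique solution $x_u$.
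At a point $t$ where the maximum defining $\|x_u\|_u$ is attained, equation~\eqref{duhamel} gives
\[
e^{\alpha(t)}\|x_u\|_u\le M\|x_0\|+(e^{\alpha(t)}-1)\|x_u\|_u ,
\]
so $\|x_u\|_u\le M\|x_0\|$.
Now apply~\eqref{majorant} to $x_u$ with $f(\sigma)=M\|x_0\|e^\sigma$, and then to $P_ux_u$ with $f(\sigma)=M\|x_0\|(e^\sigma-1)$.
For the remainder in~\eqref{split}, this gives
\[
\|F(u)\|\le Me^{\omega T}\|x_0\|\int_0^{q}(e^\sigma-1)\,d\sigma=Me^{\omega T}\|x_0\|\,(e^q-1-q).
\]
The earlier bound on $\|\pi_0\|$ did not use $q<1$, so~\eqref{est_large} follows from~\eqref{est_sup}.
\end{proof}

\begin{remark}\label{rem_compare}
For $0\le q<1$,
\[
e^q-1-q=\sum_{k\ge2}\frac{q^k}{k!}\le\frac12\cdot\frac{q^2}{1-q}.
\]
Thus~\eqref{est_large} has the same first term as~\eqref{est_main} and at most half its second term.
The estimates behind this improvement are known in other forms.
The inequality $\|x_u\|_u\le M\|x_0\|$ is the usual Gronwall bound (cf.~\cite{BMS1982}).
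The factor $e^q-1-q$ can also be obtained by summing factorial bounds for the terms of the Dyson series, of the type used by Boussa\"id, Caponigro, and Chambrion~\cite[Section~III]{BCC2019}.
Their paper also iterates Duhamel's formula with an exact remainder, in order to prove that the series converges to the solution.
\end{remark}

\section{Application to the Euler--Bernoulli beam}\label{sec_beam}

The beam model of~\cite[Section~5]{ZFB}, with the force acting along the whole length $L$ and with a constant $a>0$, is
\[
w_{tt}+a^2w_{zzzz}=u(t)\,w_{zz},\quad z\in(0,L),\qquad w=w_{zz}=0\ \text{ at } z=0 \text{ and } z=L .
\]
Following that paper, let $w_j(t)$ be the coefficients of $w$ in the basis $\sqrt{2/L}\,\sin(\pi jz/L)$, $j\ge1$.
Put $\nu_j=a(\pi j/L)^2$, $\xi_j=\nu_jw_j$, and $\eta_j=\dot w_j$. Then
\begin{equation}\label{beam}
\dot\xi_j=\nu_j\eta_j,\qquad\dot\eta_j=-\nu_j\xi_j-\frac{u(t)}a\,\xi_j,\qquad j\ge1 .
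\end{equation}
This is system~\eqref{system} for $x=(\xi,\eta)$ in the Hilbert space $H=\ell^2\times\ell^2$.
The free motion rotates each pair $(\xi_j,\eta_j)$, so we may take $M=1$ and $\omega=0$.
The control operator $B(\xi,\eta)=(0,-\xi/a)$ has norm $1/a$.
Theorem~\ref{thm_large} therefore gives the following.

\begin{corollary}
Let $K\subset L^2(0,T)$ be nonempty, with $\|u\|_{L^2(0,T)}\le r$ on $K$, and put $q=r\sqrt T/a$.
For all $x_0\in H$ and $n\ge0$, the reachable set of~\eqref{beam} satisfies
\[
d_n(\mathcal R_T(x_0))_H\le\|x_0\|\Bigl(\frac{\sqrt T}a\,d_n(K)_{L^2(0,T)}+e^q-1-q\Bigr).
\]
\end{corollary}

By Remark~\ref{rem_compare}, this contains Corollary~1 of~\cite{ZFB}, which assumes $T<(a/r)^2$.

\section{Application to the Schr\"odinger equation}\label{sec_schrodinger}

For a real dipole moment $\mu\in L^\infty(0,1)$, consider
\begin{equation}\label{schrodinger}
i\psi_t=-\psi_{zz}-u(t)\mu(z)\psi,\quad z\in(0,1),\qquad\psi(t,0)=\psi(t,1)=0,
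\end{equation}
in $H=L^2((0,1);\mathbb C)$.
The free evolution multiplies the $j$th sine coefficient of $\psi$ by $e^{-i\pi^2j^2t}$, so again $M=1$ and $\omega=0$.
The control operator $B\psi=i\mu\psi$ has norm $\|\mu\|_{L^\infty}$, and Theorem~\ref{thm_large} applies.

\begin{corollary}
Let $K\subset L^2(0,T)$ be nonempty, with $\|u\|_{L^2(0,T)}\le r$ on $K$, and put $q=\|\mu\|_{L^\infty}\,r\sqrt T$.
For all $\psi_0\in H$ and $n\ge0$, the reachable set of~\eqref{schrodinger} satisfies
\[
d_n(\mathcal R_T(\psi_0))_H\le\|\psi_0\|\Bigl(\|\mu\|_{L^\infty}\sqrt T\,d_n(K)_{L^2(0,T)}+e^q-1-q\Bigr).
\]
\end{corollary}

\begin{remark}
In~\cite[Section~6]{ZFB}, the norm of $B$ is given as $\|\mu\|_{L^2(0,1)}$.
The norm of multiplication by $\mu$ on $L^2$ is in fact $\|\mu\|_{L^\infty}$.
We recover Corollary~2 of~\cite{ZFB} with this correction and make no claim about the version with the $L^2$ norm of $\mu$.
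\end{remark}

\section{Conclusions and future work}

The three theorems of~\cite{ZFB} follow from the triangle inequality, the integral bound~\eqref{key}, and the identity $x_u=g+P_ug+P_u^2x_u$.
The proof in~\cite{ZFB} is the only earlier proof of the reachable set estimate known to us.
Another could be assembled from the Dyson expansion and the Gronwall bounds in~\cite{BCC2019,BMS1982}.
The proof of Theorem~\ref{thm_main} needs neither of these tools.

Like the original estimate, the bounds~\eqref{est_main} and~\eqref{est_large} contain a term that does not depend on $n$.
The widths themselves tend to zero, because $\mathcal R_T(x_0)$ is relatively compact when $K$ is bounded in $L^2(0,T)$~\cite{BMS1982,BCC2019}.
Decay rates for holomorphic images of compact sets are studied in~\cite{CD2016,LZ2026}, and no such rate is claimed here.
Bounding $d_m(F(K))_H$ for the remainder in~\eqref{split} and then applying~\eqref{est_map} is a possible route to rates with explicit constants.

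\begin{thebibliography}{99}

\bibitem{ZFB}
A.~Zuyev, L.~Feng, and P.~Benner, ``Estimates of the Kolmogorov $n$-width for nonlinear transformations with application to distributed-parameter control systems,'' arXiv:2403.06029, 2024.

\bibitem{K1936}
A.~Kolmogoroff, ``\"Uber die beste Ann\"aherung von Funktionen einer gegebenen Funktionenklasse,'' \emph{Annals of Mathematics}, vol.~37, pp.~107--110, 1936.

\bibitem{UG2019}
B.~Unger and S.~Gugercin, ``Kolmogorov $n$-widths for linear dynamical systems,'' \emph{Advances in Computational Mathematics}, vol.~45, pp.~2273--2286, 2019.

\bibitem{HPU2026}
J.~S.~Hesthaven, B.~Peherstorfer, and B.~Unger, ``Nonlinear model reduction for transport-dominated problems,'' arXiv:2602.01397, 2026.

\bibitem{CD2016}
A.~Cohen and R.~DeVore, ``Kolmogorov widths under holomorphic mappings,'' \emph{IMA Journal of Numerical Analysis}, vol.~36, pp.~1--12, 2016.

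\bibitem{P1974}
A.~Pietsch, ``$s$-Numbers of operators in Banach spaces,'' \emph{Studia Mathematica}, vol.~51, pp.~201--223, 1974.

\bibitem{P1985}
A.~Pinkus, \emph{$n$-Widths in Approximation Theory}. Springer, 1985.

\bibitem{BMS1982}
J.~M.~Ball, J.~E.~Marsden, and M.~Slemrod, ``Controllability for distributed bilinear systems,'' \emph{SIAM Journal on Control and Optimization}, vol.~20, pp.~575--597, 1982.

\bibitem{EN2000}
K.-J.~Engel and R.~Nagel, \emph{One-Parameter Semigroups for Linear Evolution Equations}. Springer, 2000.

\bibitem{ED2026}
R.~El~Mezegueldy and Z.~Dardour, ``Sparse optimal control for a class of infinite-dimensional bilinear systems: optimality conditions and uniqueness,'' arXiv:2611.23098, 2026.

\bibitem{B1956}
A.~Bielecki, ``Une remarque sur la m\'ethode de Banach--Cacciopoli--Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires,'' \emph{Bulletin de l'Acad\'emie Polonaise des Sciences, Cl.~III}, vol.~4, pp.~261--264, 1956.

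\bibitem{BCC2019}
N.~Boussa\"id, M.~Caponigro, and T.~Chambrion, ``On the Ball--Marsden--Slemrod obstruction for bilinear control systems,'' arXiv:1903.05846, 2019.

\bibitem{LZ2026}
Y.~Li and G.~Zhang, ``Nearly optimal Kolmogorov widths under holomorphic mappings,'' arXiv:2608.05581, 2026.

\end{thebibliography}

\end{document}
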